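# Discovering Unexpected Patterns Is Hard to Approximate Even with Two Events and a Window of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal pattern is unexpected if the ratio of its actual to its expected number of occurrences is large. Berger and Tuzhilin proved that deciding whether a string contains an unexpected pattern $X_1\mathbf B_kX_2\mathbf B_k\cdots\mathbf B_kX_m$ is NP-complete when the alphabet and the window $k$ grow with the input. We show that two events and any fixed window $k\ge2$ suffice. For every fixed distribution on at least two events whose probabilities are positive multiples of $1/k$, and every $\varepsilon>0$, it is NP-hard even to approximate the largest ratio within a factor $2^{n^{1-\varepsilon}}$, where $n$ is the length of the string. This includes two equally likely events with $k=2$. Under the Exponential Time Hypothesis, the factor rises to $2^{n/(\log n)^A}$ for some constant $A$. Finally, for every fixed $k$ we give a polynomial-time algorithm that achieves the factor $2^{O(n\log\log n/\log n)}$.

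## 1 Introduction

Many methods for mining a sequence of events rank patterns by comparing their counts with the counts predicted by a probabilistic model. Berger and Tuzhilin [3] proposed the ratio of the two as a measure of interestingness. Their main theorem states that finding an interesting pattern is NP-complete, even if the only temporal operator is $\mathbf B_k$, "before, by at most $k$ positions."

Their reduction turns a graph $(V,E)$ and a clique size $m$ into a string over $|V|+(|V|+|E|)m$ events, with window $k=|V|+|E|$. Their experiments, however, use windows of 2 and 4, and their algorithm is a heuristic. The theorem thus leaves open whether the problem is hard for a small window, whether it is hard for a small alphabet, and whether a nearly best pattern can be found efficiently.

In this paper we answer these three questions. When the probabilities are part of the input, the problem is NP-complete for every fixed alphabet of at least two events and every fixed window of at least two. It is polynomial in the remaining cases. In the hard cases, unless P = NP, no polynomial-time algorithm comes within a factor $2^{n^{1-\varepsilon}}$ of the best pattern. We also give an approximation algorithm which shows that this factor cannot be replaced by $2^{\delta n}$ for any $\delta>0$.

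## 2 Characterization of Earlier Complexity Results

Problems about patterns with gaps can be arranged along two dimensions, as in Table 1. The first, taken from [3], is whether a given pattern is validated or a new one is generated. The second is whether only the presence of the pattern matters, or its number of occurrences.

| | Validation | Generation |
|---|---|---|
| Presence | I | III |
| Number of occurrences | II | IV |

**Table 1.** Problems about patterns with gaps.

**Classes I and II.** With bounds on the gaps between consecutive events, both tasks are solved by dynamic programming. Day, Kosche, Manea and Schmid [5] give algorithms and conditional lower bounds for Class I.

**Class III.** The same authors show that deciding whether some word of a given length is absent is NP-complete, even for a binary alphabet and constant gap constraints. This result does not concern the largest number of occurrences.

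**Class IV.** Our problem belongs to this class, and the closest earlier result is Theorem 1 of [3]. Zhang, Kao, Cheung and Yip [13] give mining algorithms for the same way of counting occurrences. Michael, Nicolas and Ukkonen [12] prove NP-completeness over a binary alphabet for frequent motifs with wildcards. There the gap lengths are unbounded and are chosen as part of the motif, so a motif has at most $n$ occurrences.

Finding the most likely output of a hidden Markov model is also NP-hard [8], and hard to approximate [10]. Those reductions design the transition graph of the model. In our problem the graph is prescribed, since each position leads to the next $k$ positions, and only the labels can be chosen. We know of no earlier hardness result for the problem of [3] with a fixed window.

Two ingredients of our reduction are borrowed. Encoding a graph by the differences of integers with distinct sums is the idea that Codenotti, Gerace and Vigna [4] used for cliques in circulant graphs. Our Lemma 3 is a version of their argument, and Golomb rulers play a related role in [12]. Enlarging a gap by repeating an instance in series is standard. The new part is a string in which the occurrences of one pattern spread out, are tested against a graph, and come together again.

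## 3 Unexpected Patterns with a Fixed Window: The Problem Formulation

Let $S$ be a string of length $n$ over an alphabet $\Sigma$ of events. Each event $a$ has a positive rational probability $\Pr[a]$, and expectations are computed for independent events. We identify the pattern $w_1\mathbf B_k\cdots\mathbf B_kw_r$ with the word $w=w_1\cdots w_r$.

**Definition 1.** A *placement* of length $r$ is a sequence $1\le x_1<\dots<x_r\le n$ with $x_t-x_{t-1}\le k$. Let $I_r$ be the number of these placements, and let $\mathsf A[w]$ be the number with $S[x_t]=w_t$ for all $t$. The expected count and the *interestingness measure* of $w$ are
$$\mathsf E[w]=I_r\prod_{t=1}^r\Pr[w_t],\qquad \mathrm{IM}(w)=\mathsf A[w]/\mathsf E[w].$$

**Problem (INTERESTINGNESS).** Given $S$, $k$, the probabilities, a length $m\le n$ and a threshold $T$ in binary, is there a pattern $w$ of length $m$ with $\mathrm{IM}(w)>T$?

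The length is part of the input, as it is in the reduction of [3]. As noted there, without a restriction on the length the whole string is a best pattern. The problem is in NP, since $\mathsf A[w]$ and $I_m$ can be computed by dynamic programming. An algorithm *achieves the factor* $\rho$ if it always returns a pattern of length $m$ whose measure is at least $1/\rho$ times the largest one.

**Theorem 1.** *Fix $k\ge2$ and a distribution on an alphabet $\Sigma\supseteq\{0,1\}$ in which every probability is a positive multiple of $1/k$. For every $\varepsilon>0$ it is NP-hard, given $S$, $m$ and $T>0$, to distinguish between the following cases:*

1. *some pattern $w\in\{0,1\}^m$ has $\mathrm{IM}(w)>2^{n^{1-\varepsilon}}T$;*
2. *every pattern of length at most $m$ has $\mathrm{IM}(w)\le T$.*

*If $\Sigma=\{0,1\}$, this holds even when the frequency of each event in $S$ equals its probability.*

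**Proof:** See Appendix.

The theorem also covers the search for patterns of length at most $m$, which is the task addressed by the algorithms of [3]. It yields a classification by alphabet size and window.

**Corollary 1.** *Fix $\Sigma$ and $k$.*

*(a) If $k\ge2$ and the events are equally likely, the two cases of Theorem 1 are NP-hard to distinguish whenever $|\Sigma|\ge3$, or $|\Sigma|=2$ and $k$ is even.*

*(b) With the probabilities in the input, INTERESTINGNESS is polynomial if $|\Sigma|=1$ or $k=1$, and NP-complete otherwise.*

**Proof:** (a) Put $c=\lfloor k/2\rfloor$. Apply Theorem 1 to the distribution $(c/k,c/k)$ if $k$ is even, and to $(c/k,c/k,1/k)$ if $k$ is odd. Now replace this distribution by the uniform one on $\Sigma$, and let $\gamma=|\Sigma|c/k\ge1$. The measure of an occurring pattern of length $r$ is multiplied by at most $\gamma^r$, with equality for patterns over $\{0,1\}$. The threshold $\gamma^mT$ therefore preserves both cases.

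(b) If $|\Sigma|=1$ or $k=1$, at most $n$ patterns of length $m$ occur, and we can test them all. For two events and $k\ge2$, use Theorem 1 with $\Pr[0]=1/k$. For more events, use (a). □

For equally likely events, $\mathsf E[w]$ depends only on the length of $w$. Part (a) thus also applies to finding the most frequent pattern of a given length.

A larger factor follows from the Exponential Time Hypothesis (ETH) [9], under which 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$.

**Theorem 2.** *Fix $k$ and a distribution as in Theorem 1. Under ETH, there is a constant $A$ such that no polynomial-time algorithm achieves the factor $2^{n/(\log n)^A}$.*

**Proof:** See Appendix.

**Example:** The idea of the reduction is easiest to see for $k=2$ and two equally likely events. Inside $010101\cdots$, an occurrence can be extended by either event in exactly one way, so this stretch favors no pattern. A long run of 0's can be crossed in many ways, and the occurrences leave it at different times.

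Now put a run of 0's and a run of 1's further along the string. Two occurrences of the same pattern cannot be inside these two runs at the same time. The distance between the runs therefore forbids a certain lag between occurrences. We forbid lags so that the groups of occurrences that can survive together correspond to the vertices of a clique.

## 4 Algorithm

### 4.1 Naive Algorithm

Listing all placements of length $m$ finds the best pattern, but there can be nearly $nk^{m-1}$ of them. For fixed $k$, this is polynomial when $m=O(\log n)$. The main algorithm applies this exhaustive search to short pieces and joins them by dynamic programming.

### 4.2 Main Algorithm

For positions $x<y$ and a word $z$ of length $j$, count the placements $x=x_0<\dots<x_j=y$ with $S[x_i]=z_i$ for $1\le i\le j$. Let $g(x,y,z)$ be this count divided by $\prod_i\Pr[z_i]$.

**Input:** The string $S$, the probabilities and the length $m$.

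**Output:** A pattern of length $m$.

**Algorithm:**

1. Put $b=\lceil\log_2(n+1)\rceil$ and $r=\lceil(m-1)/b\rceil$. Write $m-1=b_1+\dots+b_r$ with $1\le b_j\le b$.
2. For all $j,x,y$, find a word $z_j(x,y)$ of length $b_j$ maximizing $g(x,y,z)$, by listing the at most $k^{b_j}$ placements from $x$. Call the maximum $g_j(x,y)$.
3. By dynamic programming, find $x_0,\dots,x_r$ maximizing $\Pr[S[x_0]]^{-1}\prod_jg_j(x_{j-1},x_j)$.
4. Return $S[x_0]\,z_1(x_0,x_1)\cdots z_r(x_{r-1},x_r)$.

**Theorem 3.** *For fixed $k$, and for any alphabet and probabilities, this algorithm runs in polynomial time and achieves the factor $n(kb)^r=2^{O(n\log\log n/\log n)}$.*

**Proof:** The running time is polynomial because $k^b=n^{O(1)}$. For a pattern $w=w_1z_1\cdots z_r$ with $|z_j|=b_j$,
$$I_m\,\mathrm{IM}(w)=\sum_{x_0,\dots,x_r:\ S[x_0]=w_1}\frac1{\Pr[w_1]}\prod_{j=1}^rg(x_{j-1},x_j,z_j).$$
At most $n(kb)^r$ terms are nonzero. The algorithm finds the largest term that appears for any pattern, and the sum for the returned pattern contains that term. □

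## 5 Conclusions and Future Work

We have shown that the hardness found in [3] is already present with two equally likely events and a window of two. Under ETH, for the distributions of Theorem 1, the best factor achievable in polynomial time is $2^{n/(\log n)^{\Theta(1)}}$. The exact power of the logarithm remains open.

Our reduction needs a periodic string that favors neither of two events, so it does not cover every fixed distribution. The simplest case left open is that of two equally likely events with $k=3$. Our instances also use long patterns and exponentially large thresholds. It would be interesting to classify the problem for a fixed window and a constant threshold.

## A Appendix: Proofs of Theorems 1 and 2

Put $c_a=k\Pr[a]$, so that $1\le c_a<k$. Fix a word $\pi$ of length $k$ with $c_a$ copies of each event $a$. All implied constants depend only on $\pi$. Throughout, $N$ is a sufficiently large integer and
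$$W=N^{12}.$$
A quantity is *negligible* if it is $O(e^{-cN})$ for a constant $c>0$.

We use three published results.

- **Berry–Esseen** [7]. For $j$ independent variables with a fixed bounded, nonconstant law, the distribution function of the standardized sum differs from the standard normal distribution function $\Psi$ by $O(j^{-1/2})$, uniformly.
- **Bounded differences** [11]. Suppose a function of $j$ independent variables changes by at most $c$ when one variable changes. Then it deviates from its mean by $x$ or more with probability at most $2\exp(-2x^2/(jc^2))$.
- **Clique gap** [1, 2, 6]. For every constant $C$, a 3-CNF formula can be mapped in polynomial time to a nonempty graph and an integer $\omega_0\ge1$ with the following property. The clique number is at least $C\omega_0$ if the formula is satisfiable, and at most $\omega_0$ otherwise.

### A.1 Walks, Neutral Segments and Zones

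Until Section A.5, $w=w_1w_2\cdots$ is an infinite word, whose indices we call *times*. A *state* is a pair $(t,x)$ with $S[x]=w_t$. A *walk* is a sequence of states $(t,x_t),\dots,(t',x_{t'})$ at consecutive times with $1\le x_u-x_{u-1}\le k$. Its *weight* is $\prod_{u=t+1}^{t'}1/c_{w_u}$, which is at most 1.

A *neutral segment* is a power of $\pi$. For $a\in\{0,1\}$, an *$a$-zone* is a word $a^Z$ with $Z\ge W$. We number the positions of each segment and each zone from 1.

**Neutral segments.** Any $k$ consecutive positions of a neutral segment contain exactly $c_a$ copies of $a$. As long as the next $k$ positions lie in the segment, the weights of the possible steps therefore sum to 1, whatever $w$ is.

We realize these probabilities as follows. Let $r_1,r_2,\dots$ be independent, with $r_u$ uniform on the positions of $\pi$ that carry $w_u$. At time $u$, the walk moves to the one position among the next $k$ that is congruent to $r_u$ modulo $k$.

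Put $\Phi(1)=0$, and let $\Phi(u)-\Phi(u-1)$ be the element of $\{1,\dots,k\}$ congruent to $r_u-r_{u-1}$. Suppose a walk is in the first k positions of a segment at time $s$. All its later steps except the first equal the increments of $\Phi$. Hence, while the above description applies,
$$|x_u-(\Phi(u)-\Phi(s))|\le2k.\tag{1}$$

The *clock* $\varphi(u)$ is the expectation of $\Phi(u)$. It depends only on $w_1,\dots,w_u$, and its increments lie in $[1,k]$. When $w_{u-1}=w_u=a$, the increment is a rational constant $\eta_a$.

**Zones.** Let $\beta_a>1$ solve $\sum_{j=1}^k\beta_a^{-j}=c_a$. Then $q_j=\beta_a^{-j}/c_a$ is a probability distribution on $\{1,\dots,k\}$. Denote its mean by $v_a$, so $1<v_a<k$. Inside an $a$-zone, the weight of a walk that advances by $d$ positions is $\beta_a^d$ times its probability under independent steps with law $q$. The *apparent length* of the zone $a^Z$ is
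$$\ell=\eta_aZ/v_a.$$

**Lemma 1.** *Let $Z\ge W$ and $1\le i\le k$. Let $\tau$ be the number of independent steps with law $q$ needed to get from $i$ beyond $Z-k$. Then:*

*(a) $\Pr[\tau=j]=O(Z^{-1/2})$ for all $j$;*

*(b) $\Pr[|\tau-Z/v_a|>N\sqrt Z/2]$ is negligible;*

*(c) if $I$ is an interval of at least $N$ integers, all within $3\sqrt Z$ of $Z/v_a$, then $\Pr[\tau\in I]=\Omega(|I|/\sqrt Z)$.*

**Proof:** Put $z=Z-k-i$. We have $z/k\le\tau\le z+1$, and $\tau\le j$ exactly when the first $j$ steps sum to more than $z$. Let $\varsigma^2>0$ be the variance of $q$. For $z/k-1\le j\le z+1$, Berry–Esseen gives
$$\Pr[\tau\le j]=\Psi\!\left(\frac{jv_a-z}{\varsigma\sqrt j}\right)+O(Z^{-1/2}).$$
On this range, the argument of $\Psi$ has derivative $(jv_a+z)/(2\varsigma j^{3/2})=\Theta(Z^{-1/2})$. This gives (a). On the range in (c) the argument is bounded, so $\Psi'$ is bounded below, which gives (c). Part (b) follows from bounded differences, applied to the sum of $j$ steps for the integers $j$ next to $Z/v_a\pm N\sqrt Z/2$. □

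**Boundary constants.** Suppose a positive sequence satisfies $H(d)=\sum_{j=1}^hp_jH(d-j)$, where the $p_j$ are positive and sum to 1. Its characteristic polynomial has the simple root 1, and all other roots have modulus less than 1. So $H$ converges exponentially fast. The limit is at least the smallest initial value, and it is algebraic if the coefficients and initial values are. We use this twice.

First, consider the walks reading $aaa\cdots$ from position $Z-d$ of an $a$-zone to their first visit to a following neutral segment. Let $H(d)$ be $\beta_a^{-d}$ times their total weight. For $d\ge k$ we have $H(d)=\sum_jq_jH(d-j)$. Call the limit $e_a$.

Second, consider the walks reading $bbb\cdots$ from the $d$-th last $b$ of a neutral segment to their first visit to a following $b$-zone. Multiply the weight of each by $\beta_b^{-i'}$, where $i'$ is its final position in the zone, and let $H'(d)$ be the sum. For $d>c_b$, $H'(d)$ is the average of the preceding $c_b$ values. Call the limit $f_b$.

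### A.2 Crossing One Block

A *block* is an $a$-zone of length $Z$ followed by a neutral segment of length $M$, where $W\le M\le12k^2N^2W$. Suppose the block is followed by a $b$-zone. Fix $w$ and a state $(t,i)$ in the first $k$ positions of the $a$-zone.

A *crossing* is a walk from $(t,i)$ to its first visit $(t',i')$ to the $b$-zone. Its *exit time* $s$ is the time of its first visit to the neutral segment. Its *score* is
$$\text{weight}\cdot\frac{\beta_a^{\,i-Z}}{e_a}\cdot\frac{\beta_b^{-i'}}{f_b}.$$

A crossing is *viable* if $w_u=b$ for $t'\le u\le t'+W/(2k)$. Every crossing that can be continued through the whole $b$-zone is viable. A crossing is *regular* if
$$\text{(R1)}\quad|s-t-Z/v_a|\le N\sqrt Z,\qquad\qquad\text{(R2)}\quad|\varphi(t')-\varphi(s)-M|\le N^8.$$
Since $w_u=a$ for $t\le u<s$, condition (R1) implies
$$|\varphi(s)-\varphi(t)-\ell|\le kN\sqrt Z+k.\tag{2}$$

Let $\mu(s)$ be $\beta_a^{i-Z}/e_a$ times the total weight of the walks from $(t,i)$ that end with their first visit to the segment at time $s$. Let $\mu^*(s)$ be the same quantity for the constant word $aaa\cdots$. Thus $\mu(s)=\mu^*(s)$ if $w_u=a$ for $t\le u\le s$.

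After passing position $Z-k$, a walk needs between 1 and $k$ further steps to leave the zone. These steps have total weight $O(1)$ for every word, and $\Omega(1)$ for the constant word. With $\tau$ as in Lemma 1, it follows that for every $s$ and every interval $I$,
$$\mu(s)=O\big(\Pr[s-k\le t+\tau<s]\big),\qquad\sum_{s\in I}\mu^*(s)=\Omega\big(\Pr[\,t+\tau+[1,k]\subseteq I\,]\big).\tag{3}$$
In particular, $\mu(s)=O(Z^{-1/2})$ and $\sum_s\mu(s)=O(1)$. The sum of $\mu(s)$ over the times violating (R1) is negligible. By the definition of $e_a$, the sum $\sum_s\mu^*(s)$ differs negligibly from 1.

The next lemma shows that a pattern gains almost nothing by timing its changes of letter to the boundaries of the zones.

**Lemma 2.** *For every $w$ and every starting state as above:*

*(a) the viable crossings have total score at most $1+O(N^{-3})$;*

*(b) the crossings with a given exit time have total score $O(Z^{-1/2})$;*

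*(c) the crossings that are not regular have negligible total score;*

*(d) if $s$ is such that $w_u=b$ whenever $|\varphi(u)-\varphi(s)-M|\le N^8$, then the crossings with exit time $s$ that satisfy (R2) have total score at least $(1-\delta)\mu(s)$, with $\delta$ negligible.*

**Proof:** Let $h$ be the first time at which the walk is at a position at least $M-N$ of the segment. Then $h<t'\le h+N+1$ and $t'\le s+M$. Cut the crossing at times $s$ and $h$.

The first part contributes $\mu(s)$ to the score. The second part follows the probability law given by the variables $r_u$, and (1) gives
$$|\Phi(h)-\Phi(s)-(M-N)|\le3k.\tag{4}$$
Include the factor $\beta_b^{-i'}/f_b$ in the third part. From any state at time $h$, the third parts contribute $O(1)$ in total, since weights are probabilities until the last $k$ positions of the segment. Call $h$ *clean* if $w_u=b$ for $h<u\le h+N+1$. In that case the contribution is an average of values $H'(d)/f_b$ with $d\ge N/k-O(1)$, so it differs negligibly from 1.

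This proves (b), and it shows that the crossings violating (R1) have negligible score.

Fix $s$. We have $M=O(N^{14})$, and changing one $r_u$ changes a difference of two values of $\Phi$ by at most $2k$. By bounded differences, except with negligible probability,
$$|\Phi(u)-\Phi(s)-\varphi(u)+\varphi(s)|\le N^8/2\qquad\text{for all }s\le u\le s+M.$$
On this event, (4) gives $|\varphi(u)-\varphi(s)-M|\le N^8$ for $h\le u\le h+N+1$. Hence (R2) holds, which completes (c). Under the hypothesis of (d), $h$ is also clean on this event, which proves (d).

For (a), let $\rho$ be the first time after $t$ with $w_\rho\ne a$, or $\infty$ if there is none. Then $\mu(s)=\mu^*(s)$ for $s<\rho$, and $\mu(s)=0$ for $s>\rho$. The single time $s=\rho$ contributes $O(Z^{-1/2})$. So $\sum_s\mu(s)\le1+O(N^{-6})$, and the crossings with clean $h$ have total score at most $1+O(N^{-6})$.

Call $t_0$ an *onset* if $w_{t_0-1}\ne b$ and $w_u=b$ for $t_0\le u\le t_0+W/(2k)$. If a crossing is viable and $h$ is not clean, there is an onset with $h+1<t_0\le t'$. The word changes at $t_0$, so $t_0\ge\rho$. Also $t_0\le s+M\le\rho+M$. Onsets are more than $W/(2k)$ apart, so only $O(N^2)$ of them lie in $[\rho,\rho+M]$.

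Fix one such onset, and condition on all the variables $r_u$. The first part of the crossing does not depend on them. If $t_0-N-1\le h\le t_0$, then (4) confines $\Phi(s)$ to an interval of length $O(N)$. Since $\Phi$ increases by at least 1 at each step, only $O(N)$ exit times are possible, and each has $\mu(s)=O(N^{-6})$. Averaging over the $r_u$ and summing over the onsets, the viable crossings with $h$ not clean have total score $O(N^2\cdot N\cdot N^{-6})=O(N^{-3})$. □

### A.3 The String Built from a Graph

Let $G$ be a graph on $\{1,\dots,\nu\}$ with clique number $\omega$. Put $Q=3\nu^3+1$, and label vertex $i$ by
$$\alpha_i=i+i^2Q+i^3Q^2.$$
A sum of three labels determines the first three power sums of their indices, and hence the multiset of indices. By adding $\alpha_1$, we see that a sum of two labels also determines its indices. Let
$$B=\{0\}\cup\{\alpha_i-\alpha_j: i\text{ and }j\text{ are adjacent}\}.$$

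**Lemma 3.** *A set of integers all of whose differences lie in $B$ has at most $\omega$ elements.*

**Proof:** Translate the set so that it contains 0. Each other element is then $\alpha_i-\alpha_j$ for a pair $(i,j)$ with $i\ne j$. Take two such elements, with pairs $(i,j)$ and $(i',j')$. Their difference is some $\alpha_p-\alpha_{p'}$, so $\{i,j',p'\}=\{j,i',p\}$ as multisets. If $i\ne i'$ and $j\ne j'$, the left side has at least two entries outside $\{j,i'\}$ and the right side has at most one. Hence any two pairs agree in a coordinate.

If two distinct pairs agree in one coordinate, a third pair can agree with both only in that coordinate. So all pairs agree in the same coordinate. After negating the set if necessary, they share their second entry $j$. Adding $\alpha_j$ now gives a set of labels. For distinct labels in this set, $\alpha_i-\alpha_{i'}=\alpha_p-\alpha_{p'}$ forces $(i,i')=(p,p')$, so $i$ and $i'$ are adjacent. The labels therefore belong to a clique. □

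Put $\kappa=k^3$, $\lambda=\kappa+5$ and $\Lambda=4\lambda$. Let $N$ be the larger of $\Lambda\alpha_\nu+1$ and a sufficiently large constant, and let $D=3k^2N^2$. The *forbidden lags* are the integers $d\in[1,D]$ with
$$|d-\Lambda z|>\lambda\qquad\text{for all }z\in B.$$
List them as $d_1,\dots,d_F$, and put $J=2F=O(N^2)$. Each exceeds $\lambda$, and $D$ is one of them.

For $a\in\{0,1\}$, the *stage* $U_a$ consists of blocks $0,1,\dots,J$ with the following zones:

- block 0 has an $a$-zone of length $c_aN^2W^2$;
- for $1\le g\le F$, block $2g-1$ has a 0-zone of length $kc_0W$, and block $2g$ has a 1-zone of length $kc_1W$.

For $j\ge1$, the apparent length $\ell_j$ of zone $j$ lies in $[W,\kappa W]$. Let $M_j$ be the length of the neutral segment of block $j$, and put
$$y_1=M_0,\qquad y_{j+1}=y_j+\ell_j+M_j.$$
Choose $M_0,M_1,\dots,M_J$ in turn as multiples of $k$, the same for both stages, so that
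$$|y_{2g-1}-3gDW|\le k\quad(1\le g\le F+1),\qquad|y_{2g}-(3gD+d_g)W|\le k\quad(1\le g\le F).$$
Then $W\le M_j\le4DW$, as required of a block. Only approximations of fixed algebraic numbers are needed, so
$$U=U_0U_1$$
can be constructed in polynomial time. If $\Sigma=\{0,1\}$, the numbers of 0's and 1's in $U$ are in the ratio $c_0:c_1$.

### A.4 Traversing a Stage

We work in the string $UUU\cdots$. A *traversal* of a stage is a sequence of consecutive crossings of its $J+1$ blocks. Its score is the product of their scores. It is viable, or regular, if all its crossings are.

Write $t_j$ and $s_j$ for the starting and exit times in block $j$, and $t_{J+1}$ for the final time. By (2) and (R2), each block after block 0 adds an error $O(N^8)$ to the clock. So for $j\ge1$, provided the conditions (R1) and (R2) have held up to the time in question,
$$\varphi(t_j)=\varphi(s_0)+y_j+O(N^{10}),\qquad\varphi(s_j)=\varphi(s_0)+y_j+\ell_j+O(N^{10}).\tag{5}$$
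These errors are much smaller than $W$. We first show that a clique yields a good pattern.

**Lemma 4.** *There are a constant $C_0>0$ and a word $w$ over $\{0,1\}$ such that, for every $r$, the walks from $(1,1)$ that traverse the first $r$ stages have total score at least $(C_0\omega/N)^r$.*

**Proof:** Let $K$ be a largest clique, and put
$$\mathcal O=\bigcup_{i\in K}[\Lambda\alpha_i,\Lambda\alpha_i+1]\subseteq[0,N].$$
Let $L_r$ be the apparent length of the first zone of stage $r$. Put $\xi_1=L_1$ and $\xi_{r+1}=\xi_r+y_{J+1}+L_{r+1}$. For every $r$, color the following intervals of the real line:

- $[\xi_r-L_r-2W,\ \xi_r+(N+2)W]$, with the letter of the first zone of stage $r$;
- $\xi_r+\theta W+y_j+[-W,\ \ell_j+W]$, with the letter of zone $j$, for all $\theta\in\mathcal O$ and $1\le j\le J$.

No point receives two colors. The intervals for blocks $2g-1$ and $2g$ lie in $\xi_r+3gDW+[-2W,2DW]$. These ranges are disjoint from each other and from the intervals of the first kind. Within one range, the 0-interval for $\theta$ can meet the 1-interval for $\theta'$ only if
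$$|\theta-\theta'-d_g|\le\kappa+4=\lambda-1.$$
Since $K$ is a clique, $\theta-\theta'$ is within 1 of $\Lambda B$. This contradicts the choice of $d_g$.

Put $w_1=0$. Recursively, let $w_{u+1}$ be the color of $\varphi(u)$, or 0 if that point has no color. If $\varphi(u)$ lies in an interval of color $a$, at distance at least $k$ from its left end, then $w_u=a$. If $\varphi(u)+\eta_ap$ also lies in that interval for an integer $p\ge0$, induction shows that $w$ equals $a$ on $[u,u+p]$ and that $\varphi(u+p)=\varphi(u)+\eta_ap$.

Call a starting state $(t,i)$ of stage $r$ *good* if
$$\varphi(t)-(\xi_r-L_r)\in[-W,(N+1)W].$$
The state $(1,1)$ is good. It suffices to show that, from any good state, the traversals ending in a good state of the next stage have total score $\Omega(\omega/N)$.

Let the zone of block 0 be $a^Z$, so that $NW\le\sqrt Z\le\sqrt k\,NW$. Consider the times $s$ with
$$\varphi(t)+\eta_a(s-t)\in\xi_r+W\mathcal O.$$
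They form $\omega$ disjoint intervals of at least $W/k-1$ integers each. For these times $w$ equals $a$ on $[t,s]$. Thus $\mu(s)=\mu^*(s)$, and $\varphi(s)=\xi_r+\theta W$ for some $\theta\in\mathcal O$. Moreover,
$$|s-t-Z/v_a|=|\varphi(s)-\varphi(t)-L_r|/\eta_a\le(N+1)W\le2\sqrt Z.$$
So (R1) holds. By (3) and Lemma 1(c), the sum of $\mu(s)$ over these times is $\Omega(\omega W/\sqrt Z)=\Omega(\omega/N)$. The interval colored for $\theta$ and zone 1 supplies the hypothesis of Lemma 2(d). Hence the regular crossings of block 0 with these exit times have total score $\Omega(\omega/N)$.

Now fix such an exit time, with its $\theta$, and suppose blocks $0,\dots,j-1$ have been crossed regularly, where $1\le j\le J$. By (5) and the coloring, $w$ equals the letter of zone $j$ from $t_j$ through every time $s$ allowed by (R1). The sum of $\mu(s)=\mu^*(s)$ over these times differs negligibly from 1. For each of them,
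$$\varphi(s)+M_j=\xi_r+\theta W+y_{j+1}+O(N^{10}).$$
This point lies at least $W/2$ inside an interval colored with the letter of the next zone. For $j=J$, this is the first interval of stage $r+1$. By Lemma 2(d), the regular crossings of block $j$ have total score at least $1-\delta$, with $\delta$ negligible.

We have $(1-\delta)^J\ge1/2$, and by (5) the final state is good. □

Conversely, no pattern does better by more than a constant factor per stage.

**Lemma 5.** *There is an integer constant $C_1\ge1$ such that, for every $w$ and every starting state, the viable traversals of a stage have total score at most $C_1\omega/N$.*

**Proof:** Since $J=O(N^2)$, we have $(1+O(N^{-3}))^{J+1}=O(1)$. By Lemma 2(a) and (c), the viable traversals that are not regular therefore have negligible total score.

Call $\theta=\varphi(s_0)/W$ the *offset* of a regular traversal. Let $\theta\ge\theta'$ be the offsets of two regular traversals from the given state. By (2), $\theta-\theta'\le D$. Let $d$ be an integer nearest to $\theta-\theta'$, and suppose that $d$ is a forbidden lag $d_g$. Applying (5) to zone $2g-1$ of the first traversal and zone $2g$ of the second gives
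$$\begin{aligned}w_u&=0&&\text{whenever }\varphi(u)/W\in\theta+3gD+[1/8,7/8],\\w_u&=1&&\text{whenever }\varphi(u)/W\in\theta'+3gD+d_g+[1/8,7/8].\end{aligned}$$
These intervals overlap in length at least $1/4$. The clock has increments at most $k$, so some $u$ satisfies both conditions, a contradiction. Hence the difference of any two offsets is within $\lambda+1/2$ of $\Lambda B$.

If there is a regular traversal, fix its offset $\theta_0$. For each offset $\theta$, choose an integer $z(\theta)$ with $|\theta-\theta_0-\Lambda z(\theta)|\le\lambda+1/2$. For any two offsets, $\Lambda(z(\theta)-z(\theta'))$ is within $3\lambda+3/2<\Lambda$ of $\Lambda B$. Thus $z(\theta)-z(\theta')\in B$.

By Lemma 3, all offsets lie in at most $\omega$ intervals of length $2\lambda+1$. The clock has increments at least 1, so $s_0$ takes $O(\omega W)$ values. By Lemma 2(b), each value contributes $O(1/(NW))$ in block 0. By Lemma 2(a), the remaining blocks multiply this by $O(1)$. □

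### A.5 Completing the Reduction

For an integer $R\ge|U|^2$, define
$$m=(R+1)|U|,\qquad S=U^{R+1}\pi^{2m},\qquad n=(2k+1)m.$$
We call $\pi^{2m}$ the *padding*. If $\Sigma=\{0,1\}$, the frequencies in $S$ equal the probabilities.

Let $\Gamma$ be the product of $\beta_a^Ze_af_b$ over the blocks of $U$, where $a^Z$ is the zone of the block and $b$ is the letter of the next zone, taken cyclically. The factors $\beta_b^{-i'}$ and $\beta_b^{i'}$ of consecutive crossings cancel. So a walk that traverses $r$ copies of $U$ satisfies
$$\text{weight}=\Theta(1)\cdot\Gamma^r\cdot\text{score}.\tag{6}$$
Put $X=\Gamma/N^2$. Since $\Gamma\ge\beta_0^{N^2W^2}2^{-O(N^2)}$, we have $X\ge4$.

**Lemma 6.** *Some pattern in $\{0,1\}^m$ has measure at least $(C_0^2X\omega^2/2)^R$. Every pattern of length at most $m$ has measure at most $(2C_1^2X\omega^2)^R$.*

**Proof:** For a pattern $w$ of length $r\le m$, let $\mathrm{wt}(w)=\mathsf A[w]/\prod_{t=2}^rc_{w_t}$ be the total weight of its occurrences. Since $n\ge2km$, we have $nk^{r-1}/2\le I_r\le nk^{r-1}$. Hence
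$$\mathrm{wt}(w)/n\le\mathrm{IM}(w)\le2k\,\mathrm{wt}(w)/n.\tag{7}$$
Also, $R\ge|U|^2$ and $|U|$ is large, so each factor $n^{O(1)}2^{O(|U|)}$ below is at most $2^R$.

For the lower bound, take the word of Lemma 4. By (6), the walks from $(1,1)$ to their first visit to the last copy of $U$ have total weight $\Omega((C_0^2X\omega^2)^R)$. They end in at most $km$ states. Choose the state $(t,x)$ that receives the most weight, where $x$ is now a position of $S$.

Keep $w_1\cdots w_t$, and append in order those letters of $S[x+1],\dots,S[m]$ that are 0 or 1. Their positions form a continuation of weight at least $k^{-|U|}$. Since $t\le x$, the word has length at most $m$. Fill it to length $m$ with 0's. These last steps take place in the neutral segment formed by the end of $U$ and the padding, so they have total weight 1. Now (7) gives the lower bound.

For the upper bound, extend $w$ arbitrarily to an infinite word. Occurrences that lie entirely in the padding have total weight at most $n$. Classify the others by the first and last copies of $U$ that they visit, say copies $p$ and $p'$. There are at most $n^2$ classes.

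Suppose $p'\ge p+3$. The part of an occurrence up to its first visit to copy $p+1$ can be chosen in at most $k2^{|U|}$ ways, each of weight at most 1. From there to its first visit to copy $p'-1$, the occurrence traverses at most $R$ copies of $U$. All these traversals are viable, because the occurrence later reaches copy $p'$. By Lemma 5 and (6), their total weight is $O((C_1^2X\omega^2)^R)$.

The remaining positions in copies $p'-1$ and $p'$, together with the first position in the padding if there is one, can be chosen in $O(2^{2|U|})$ ways. Further steps in the padding have total weight at most 1.

If $p'\le p+2$, counting the positions directly gives total weight $O(2^{3|U|})$. Altogether,
$$\mathrm{wt}(w)\le n^2\,2^{O(|U|)}(C_1^2X\omega^2)^R,$$
and (7) gives the upper bound. □

Given a 3-CNF formula, apply the clique gap with a constant $C>4C_1/C_0$ to obtain $G$ and $\omega_0$, and build $S$ and $m$ as above. The number $\Gamma$ is a product of at most $3|U|$ factors from a fixed finite set of positive algebraic numbers. We can therefore compute, in polynomial time, an integer $\hat X$ with $X\le\hat X\le2X$. Put
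$$T=(2C_1^2\hat X\omega_0^2)^R.$$
The construction takes time polynomial in $R$ and the size of the formula. By Lemma 6:

- if the formula is satisfiable, some pattern in $\{0,1\}^m$ has measure greater than $(8C_1^2X\omega_0^2)^R\ge2^RT$;
- otherwise, every pattern of length at most $m$ has measure at most $T$.

**Proof of Theorem 1:** Take $R=|U|^h$ for a fixed integer $h\ge\max(2,2/\varepsilon)$. The reduction runs in polynomial time. Since $n\le|U|^{h+2}$, we have $n^{1-\varepsilon}\le R$. □

**Proof of Theorem 2:** A 3-CNF formula with $v$ variables has $O(v^3)$ distinct clauses. So $|U|\le v^{A_0}$ for a constant $A_0$ and all large $v$. Take $R=2^{\lceil\sqrt v\rceil}$, which is at least $|U|^2$ for large $v$. Then $\sqrt v\le\log_2n=O(\sqrt v)$, and with $A=2A_0+1$,
$$n/R\le2(2k+1)|U|\le(\log_2n)^A.$$
An algorithm that achieves the factor $2^{n/(\log_2n)^A}\le2^R$ returns a pattern of measure greater than $T$ exactly when the formula is satisfiable. If it ran in polynomial time, it would decide 3-SAT in time $2^{O(\sqrt v)}$, contrary to ETH. □
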